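\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Meeting a Target with Multi-dimensional Decisions and Observational Data:\\ Minimax Regret for Monotone Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertsimas and McCord bound the regret of a decision learned from observational data by the prediction error at an optimal decision, inflated by a logarithm that pays for the search. We determine how far this bound can be improved for the objective of their dosing example, the squared distance between the mean response and a target. Suppose that outcomes are bounded, that the mean response is Lipschitz in $d$ covariates and $p$ doses and increases at a positive rate in one dose, and that the data have a density bounded below near one decision that meets the target. Their bound gives regret of order $(\ln n/n)^{2/(d+p+2)}$. We prove that if $p\ge2$ and $d+p\ge3$, the minimax expected regret has order $(n\ln n)^{-2/(d+p+2)}$. The logarithm moves to the denominator, so the target can be met more accurately than the response can be estimated at any prespecified decision. We prove matching bounds for every H\"older exponent $\beta\ge1$ and every failure probability in $[1/n,1/4]$, except that a factor $(\ln\ln n)^3$ remains when $d+p=2\beta$.
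\end{abstract}

\section{Introduction}\label{sec:intro}
We consider a decision maker who wants to steer an uncertain outcome to a target value and can learn only from records of past decisions. A physician, for example, chooses the doses of several drugs so that a laboratory measurement reaches a prescribed level. A seller chooses prices so that expected demand matches the available stock. The problem has the following parts:
\begin{itemize}
\item Decision: $z\in\mathcal Z=[0,1]^p$, whose coordinates we call doses,
\item Covariates: $x\in\mathcal X=[0,1]^d$, where $d\ge0$,
\item Outcome: $Y(z)\in[-1,1]$, centered so that the target is zero,
\item Mean response: $\mu(x,z)=\E[Y(z)\mid X=x]$.
\end{itemize}
For a given $x$, the goal is to solve
\begin{equation}\label{eq:master}
\min_{z\in\mathcal Z}\ \mu(x,z)^2 .
\end{equation}
This is the objective in the Warfarin study of \citet{bm}, where $p=1$. We observe $n$ independent and identically distributed triples $(X_i,Z_i,Y_i)$ and do not know the policy that produced the $Z_i$. As in that paper, we rule out hidden confounding.

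\begin{assumption}[Ignorability]\label{as:ign}
For every $z$, $Y(z)$ is independent of $Z$ given $X$, and $\E[Y\mid X,Z]=\mu(X,Z)$.
\end{assumption}

Bertsimas and McCord minimize a prediction plus penalties for its variance $V(x,z)$ and its bias $B(x,z)$. Their Theorem 2, with the extension described in their footnote 1, bounds $|\mu(x,\hat z)|-|\mu(x,z^*)|$ with probability $1-\delta$ by a constant times
\begin{equation}\label{eq:bm}
\frac{\ln(2K_n/\delta)}{\gamma_n}+\sqrt{V(x,z^*)\ln(2K_n/\delta)}+B(x,z^*).
\end{equation}
Here $z^*$ is an optimal decision, $\gamma_n$ is the leaf size, and $K_n$ is a covering number of the decision space that is polynomial in $n$. Suppose $z^*$ meets the target and the leaves near it have width $h$. For $\delta\ge1/n$, the bound has order $\sqrt{\ln n/(nh^{d+p})}+h$. The best $h$ gives regret $(\ln n/n)^{2/(d+p+2)}$ in (\ref{eq:master}).

One might expect that the most to be gained is the removal of the logarithm. Even at a single known $z$, a Lipschitz response cannot be estimated with squared error of smaller order than $n^{-2/(d+p+2)}$ \citep{stone}. We show that this is not a barrier. With two or more doses, the optimal decisions form a surface, and any one of them will do. On a few pieces of that surface, an unusually large fluctuation of the noise makes the data unusually informative, and a decision rule can select one of those pieces.

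\subsection{Notation}
The query $x$ is fixed. We write $z=(u,v)$, where $u$ is the first dose and $v$ collects the others, and we call the set of decisions with a given $v$ a \emph{line}. We put $m=d+p$ and $\mu_i=\mu(X_i,Z_i)$. The target will always be attainable, so the regret of $z$ is $R(z)=\mu(x,z)^2$. Decision rules may be randomized. Unmarked norms are Euclidean. The positive constants $c,C,n_0$, and those implicit in $\asymp$, depend only on $d$, $p$ and the constants in the assumptions. They may change between occurrences.

\subsection{Related Work}
Uncertainty penalization is now usually called pessimism. \citet{rashidinejad}, \citet{li} and \citet{jin} proved that it is minimax optimal, or nearly so, in tabular, linear and policy learning problems when the optimal policy is covered. For continuous treatments, \citet{kim} obtained rates for point evaluation and for regret that are sharp up to logarithmic factors. These papers optimize the mean response itself. For that task, \citet{wang} showed that the worst-case error over a H\"older class has the same polynomial order as the error of uniform estimation. \citet{akhavan} studied the strongly convex case under passive sampling.

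The closest work on (\ref{eq:master}) concerns the zero of a regression function observed at points that the statistician does not choose. \citet{muller}, \citet{hardle} and \citet{nazin} developed kernel methods for an isolated zero, which is located at the rate of pointwise estimation. Recovering a whole level set in Hausdorff distance costs an additional logarithm, as \citet{singh} showed for densities. Our task is to find one point of a level set, and it turns out to be easier than either of these. We know of no earlier rule for it that improves on the pointwise rate.

Rates that involve $n\ln n$ are known for nonsmooth functionals, such as the $L_1$ norm of a regression function \citep{lepski}. They are obtained by polynomial approximation and do not identify a location at which the function is known more accurately. Our mechanism is nearer to two other ideas: the option to abstain improves reliability \citep{forney}, and a selected extreme observation can be more informative than a random one \citep{ditillio}.

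Several of our tools are borrowed. Sampling with unbiased estimates in place of exact weights is the pseudo-marginal principle \citep{andrieu}. Our product weights have the form of the capital processes of \citet{waudby}. The concentration of their sum is the high-temperature behavior of the random energy model \citep{derrida}. Our local predictions use the norming set argument of \citet{jetter}.

\subsection{Contributions}
Under Assumptions \ref{as:ign}--\ref{as:cover}, we prove a lower bound for all decision rules and give a polynomial-time rule that attains it when $p\ge2$. The bounds agree up to constants unless $m=2\beta$. For Lipschitz responses with $m\ge3$ and $\delta\in[1/n,1/4]$, the optimal rate is the one obtained by replacing $\ln(2K_n/\delta)$ in (\ref{eq:bm}) by $\ln^2(1/\delta)/\ln n$. At fixed confidence, this is worth a factor $(\ln n)^2$ in sample size. We also show that neither the second dose nor the monotonicity assumption can simply be dropped.

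\section{Approach}\label{sec:approach}
We work under three further assumptions, with constants $\beta\ge1$ and $L,\kappa,q,\rho>0$.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $\mu$ is $L$-Lipschitz. For each $s\in\mathcal X\times\mathcal Z$ there is a polynomial $P_s$ of degree less than $\beta$ such that $|\mu(s')-P_s(s')|\le L\|s'-s\|^\beta$ for all $s'\in\mathcal X\times\mathcal Z$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{as:mono}
For all $v$ and all $u\le u'$, $\mu(x,u',v)-\mu(x,u,v)\ge\kappa(u'-u)$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:cover}
There is a $z^*$ with $\mu(x,z^*)=0$ such that the ball of radius $\rho$ around $(x,z^*)$ lies in $\mathcal X\times\mathcal Z$. On this ball, the law of $(X,Z)$ is at least $q$ times Lebesgue measure.
\end{assumption}

For $\beta=1$, Assumption \ref{as:smooth} is the Lipschitz condition of \citep{bm}. Our rule uses the constants in these assumptions. It does not use $z^*$, the historical policy, or the noise distribution, which may vary with $(X,Z)$.

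The idea is as follows. On each line, the correct first dose minimizes an antiderivative $\Phi_v$ of $\mu(x,\cdot,v)$. If we could draw $(u,v)$ with probability proportional to $\exp(-t\Phi_v(u))$, we would land within about $t^{-1/2}$ of the correct dose, whichever line was drawn. Suppose that $\sum_ig_iY_i$ is a prediction of $t\Phi_v(u)$. Then $\prod_i(1-g_iY_i)$ has mean close to $\exp(-\sum_ig_i\mu_i)$, but its relative variance can be as large as $\exp(\|g\|^2)$. With one line, this restricts us to bounded $\|g\|^2$. With polynomially many lines, the total weight concentrates even when $\|g\|^2$ is a small multiple of $\ln n$.

To make full use of this allowance, we predict the antiderivative along a path of shrinking steps. Long steps use coarse predictions, and only the last steps use fine ones.

\paragraph{Local predictions.} Put $\nu=m/\beta$. Split the sample into two equal halves, dropping one observation if necessary. For an accuracy $e>0$, let $h(e)=m^{-1/2}(e/2L)^{1/\beta}$. Take the cube of side $h(e)$ centered at $(x,z)$ and cut it into $k_0^m$ equal subcubes, where $k_0$ is the constant of Lemma \ref{lem:weights}. We say that $z$ is \emph{covered at accuracy $e$} if the cube lies in $\mathcal X\times\mathcal Z$ and each subcube contains at least $qn(h(e)/k_0)^m/4$ points of each half.

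In that case, Lemma \ref{lem:weights} provides a prediction $\sum_iw_iY_i$ from either half. Its weights are supported on the cube, do not depend on the outcomes, and satisfy
\begin{equation}\label{eq:weights}
\Big|\sum_iw_i\mu_i-\mu(x,z)\Big|\le e,\qquad \|w\|^2\le\frac{C}{ne^\nu},\qquad \|w\|_\infty\le\frac{C}{ne^\nu}.
\end{equation}
For $\beta=1$, this is just the average outcome in the cube.

The rule uses step lengths $r_j$, accuracies $e_j$ and multipliers $t_j$ for $j=0,\dots,J$. These and the remaining parameters are set in Section \ref{sec:tuning}. We restrict $u$ to multiples of $\zeta=r_0/8$ and the coordinates of $v$ to multiples of $2h(e_J)$. For a function $F$ on the grid of first doses, define
\[
I(F;u,u')=\zeta\sum_{u\le s<u'}F(s)\quad\text{for }u\le u',\qquad I(F;u',u)=-I(F;u,u').
\]

\paragraph{Step 1: anchors.} A grid dose $\bar u$ is an \emph{anchor} of line $v$ if two conditions hold. First, $(u,v)$ is covered at the accuracies $\eta_n,e_0,\dots,e_J$ for all multiples $u$ of $\zeta$ with $|u-\bar u|\le2r_J$. Second, the first-half prediction at $(\bar u,v)$ with accuracy $\eta_n$ has absolute value at most $(C_1+L)\eta_n$. Keep one anchor on each line that has any, and discard the other lines. If no line remains, return an arbitrary decision.

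\paragraph{Step 2: paths.} A \emph{path} on a line is a sequence $\mathbf u=(u_{J+1},u_J,\dots,u_0)$ of grid doses with $u_{J+1}=\bar u$ and $|u_j-u_{j+1}|\le r_j$. Let $\hat\mu_j(u)$ be the second-half prediction at $(u,v)$ with accuracy $e_j$. Define coefficients $g_i=g_i(v,\mathbf u)$ and a weight $W$ by
\begin{equation}\label{eq:score}
\sum_ig_iY_i=\sum_{j=0}^Jt_j\,I(\hat\mu_j;u_{j+1},u_j),\qquad W(v,\mathbf u)=\prod_i(1-g_iY_i).
\end{equation}

\paragraph{Step 3: decision.} Draw a pair $(v,\mathbf u)$ with probability proportional to $W(v,\mathbf u)$, and return $\hat z=(u_0,v)$.

\medskip
All factors in (\ref{eq:score}) are positive for large $n$. Since $-\ln W\approx\sum_ig_iY_i+\frac12\sum_ig_i^2Y_i^2$, Step 3 can be read as a randomized minimization of a prediction plus a variance penalty.

\subsection{Parameter Tuning}\label{sec:tuning}
Given $\delta\in[1/n,1/4]$, let $\ell=\ln(1/\delta)$ and
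\begin{equation}\label{eq:rate}
\eta_n=\Big(\frac{\ln n}{n}\Big)^{1/(\nu+2)},\qquad
\eps_n(\delta)=\eta_n\Big(\frac{\ell}{\ln n}\Big)^{\min\{1/2,\ 2/(\nu+2)\}}.
\end{equation}
Thus $\eta_n$ is the rate of uniform estimation. Put $\eps_n'(\delta)=\eps_n(\delta)$ if $\nu\ne2$, and $\eps_n'(\delta)=\eps_n(\delta)(\ln\ln n)^{3/2}$ if $\nu=2$.

The constants $C_1$ and $A\ge1$ are chosen, in that order, in the appendix. Let $C_2=2C_1+L$ and
\[
r_j=4^j\min\{A\eps_n'(\delta),\eta_n\}.
\]
Let $J$ be the least integer with $r_J\ge(1+C_2/\kappa)\eta_n$. For $0\le j\le J$, set
\[
\pi_j=\frac1{(1+\min\{j,J-j\})^2},\qquad e_j=\frac{\kappa\pi_jr_j}{2048},\qquad t=\frac{700\,\ell}{\kappa r_0^2},\qquad t_j=t(\pi_0+\dots+\pi_j).
\]
If $A\eps_n'(\delta)\ge\eta_n$, the anchors are already accurate enough. In that case we stop after Step 1 and return any anchored decision $(\bar u,v)$.

\section{Theory}\label{sec:theory}
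Let $\mathcal P$ be the class of distributions that satisfy Assumptions \ref{as:ign}--\ref{as:cover}. For lower bounds we need $\mathcal P$ to be nondegenerate.

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
The query $x$ is the center of $\mathcal X$, $\kappa<\min\{L,1\}$, $q\le1$, and $\rho\le1/4$.
\end{assumption}

The first result limits every method. Proofs are given in the appendix.

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{as:nondeg} holds. For all $n\ge n_0$, all $\delta\in[1/n,1/4]$ and every rule $\hat z$, there is a distribution in $\mathcal P$ under which
\[
P\big(R(\hat z)\ge c\,\eps_n(\delta)^2\big)>\delta.
\]
\end{theorem}

The hard distributions have uniformly randomized decisions, so knowing the historical policy would not help. The second result shows that the limit is reached as soon as there are two doses.

\begin{theorem}\label{thm:upper}
Suppose $p\ge2$ and Assumptions \ref{as:ign}--\ref{as:cover} hold. For all $n\ge n_0$ and $\delta\in[1/n,1/4]$, the rule of Section \ref{sec:approach} satisfies
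\[
P\big(R(\hat z)\le C\,\eps_n'(\delta)^2\big)\ge1-\delta.
\]
When it is run with $\delta=1/4$, it also satisfies $\E R(\hat z)\le C\,\eps_n'(1/4)^2$.
\end{theorem}

For Lipschitz responses with $p\ge2$ and $m\ge3$, the best regret that can be guaranteed with probability $1-\delta$ therefore has order
\[
\left(\frac{\ln^2(1/\delta)}{n\ln n}\right)^{2/(d+p+2)}.
\]
The rate given by (\ref{eq:bm}) is optimal when $\delta$ is polynomially small. It is suboptimal whenever $\ln(1/\delta)=o(\ln n)$. Taking $\delta=1/4$ in both theorems gives the minimax expected regret.

\begin{corollary}\label{cor:minimax}
If $p\ge2$ and Assumption \ref{as:nondeg} holds, then as $n\to\infty$,
\[
\inf_{\hat z}\sup_{\mathcal P}\E R(\hat z)\asymp
\begin{cases}
(n\ln n)^{-2\beta/(2\beta+m)},&m>2\beta,\\[2pt]
n^{-2\beta/(2\beta+m)}(\ln n)^{-m/(2\beta+m)},&m<2\beta.
\end{cases}
\]
If $m=2\beta$, the left side lies between $c(n\ln n)^{-1/2}$ and $C(n\ln n)^{-1/2}(\ln\ln n)^3$.
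\end{corollary}

In every case, the regret is of smaller order than $n^{-2\beta/(2\beta+m)}$, the minimax squared error of pointwise estimation. The two regimes have different obstacles. When $m>2\beta$, the hard responses have bumps too narrow to be resolved even where the noise is most favorable. When $m<2\beta$, they have wider bumps with nearly Gaussian heights, whose posterior spread hardly depends on what is observed.

The following example isolates the source of the gain.

\begin{example}\label{ex:toy}
There are $K$ formulations of a drug. Dose $u$ of formulation $j$ has mean response $u-\theta_j$, where $\theta_1,\dots,\theta_K\in[-1,1]$ are arbitrary. We have one independent measurement $Y_j\sim\mathcal N(\theta_j,1)$ per formulation. Put $t=\sqrt{\ln K}/4$, and draw $(j,u)\in\{1,\dots,K\}\times[-2,2]$ with density proportional to $\exp(tuY_j-t^2u^2/2-tu^2/2)$. Then, for all large $K$ and all $\theta$,
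\[
\E(u-\theta_j)^2\le9/\sqrt{\ln K}.
\]
\end{example}

The regret tends to zero, although each formulation is measured only once and no relation among the formulations is assumed.

\subsection{Tractability}
For large $n$, there are at most $n$ grid decisions. Each local prediction requires a linear program whose size does not depend on $n$. Since $J=O(\ln\ln n)$, each line has $\exp(O((\ln\ln n)^2))=n^{o(1)}$ paths. For fixed $d$, $p$ and $\beta$, Step 3 can therefore be carried out by enumeration with polynomially many arithmetic operations. We have not optimized the constants, and we make no claim about performance at moderate sample sizes.

\section{Results}\label{sec:results}
We now examine two variants of the dosing problem that show what the improvement depends on.

\subsection{A Short List of Combinations}
A physician might select a few settings of the secondary doses before looking at outcomes, for instance the best covered ones, and learn only which setting and which first dose to use.

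\begin{proposition}\label{prop:list}
Suppose Assumption \ref{as:nondeg} holds, $n\ge n_0$ and $1\le K\le n$. Suppose a rule chooses $v$ from a list of $K$ values that depends only on $(X_i,Z_i)_{i\le n}$. Then, under some distribution in $\mathcal P$, its regret is at least $c(n\ln2K)^{-2\beta/(2\beta+m)}$ with probability greater than $1/4$.
\end{proposition}

The case $K=1$ includes every rule when $p=1$, so the pointwise rate cannot be improved with a single dose. When $m>2\beta$, a list must have polynomial length to reach the rate of Corollary \ref{cor:minimax}.

\subsection{Responses That Are Not Monotone}
Without Assumption \ref{as:mono}, the target may be met only in one small region. The standard needle construction then applies.

\begin{proposition}\label{prop:needle}
Suppose Assumption \ref{as:nondeg} holds and $n\ge n_0$. For every rule, some distribution satisfying Assumptions \ref{as:ign}, \ref{as:smooth} and \ref{as:cover} gives regret at least $c(\ln n/n)^{2\beta/(2\beta+m)}$ with probability at least $1/2$.
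\end{proposition}

For $\beta=1$, this is the rate given by (\ref{eq:bm}). Some condition beyond smoothness and coverage is therefore necessary for any improvement in rate.

\section{Conclusions}
For a smooth response that increases at a positive rate in one of several doses, and with coverage near one optimal decision, we found the minimax regret of meeting a target from observational data. It is smaller than the squared prediction error at a fixed decision. The logarithm of the number of candidate decisions, which is a cost in the bound of Bertsimas and McCord, becomes a gain.

Two questions remain open. The first is to close the gap of $(\ln\ln n)^3$ at $d+p=2\beta$. The second is to find the exact rate when the response is only known to take values well above and well below the target.

\appendix
\section{Proofs}
We first prove four lemmas about the rule of Section \ref{sec:approach}. They assume the hypotheses of Theorem \ref{thm:upper}. Statements about large $n$ hold uniformly over $\mathcal P$ and over $\delta\in[1/n,1/4]$.

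\begin{lemma}\label{lem:weights}
There is an integer $k_0=k_0(m,\beta)$ such that, whenever $z$ is covered at accuracy $e$, each half of the sample has weights that satisfy (\ref{eq:weights}), are supported on the cube, and do not depend on the outcomes.
\end{lemma}

\begin{proof}
Polynomials of degree less than $\beta$ form a finite-dimensional space, so $\sup\|\nabla P\|\le C\sup|P|$ on the unit cube. We can therefore choose $k_0$ so that, on any cube, each such $P$ varies by at most $\frac12\sup|P|$ within each subcube. Let $TP$ be the vector of sample averages of $P$ over the subcubes. The subcube in which $|P|$ is largest shows that $\|TP\|_\infty\ge\frac12\sup|P|$.

The linear functional $TP\mapsto P(x,z)$ is thus well defined and has norm at most 2. By the Hahn--Banach theorem, there is a vector $\lambda$ with $\|\lambda\|_1\le2$ and $\lambda^\top TP=P(x,z)$ for all $P$. Divide each entry of $\lambda$ equally among the points of its subcube.

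The resulting weights satisfy $\|w\|_1\le2$ and $\|w\|_\infty\le C/(nh(e)^m)\le C/(ne^\nu)$. The bound on $\|w\|^2$ follows from $\|w\|^2\le\|w\|_1\|w\|_\infty$. The weights reproduce $P_{(x,z)}$, so their bias is at most $2L(\sqrt m\,h(e))^\beta=e$.
\end{proof}

We record some consequences of the definitions. We have $\sum_j\pi_j\le4$ and $\pi_{j+1}\ge\pi_j/4$, so $t_j\le4t$ and $e_0\le\dots\le e_J$. Since $1\le\ell\le\ln n$,
\begin{equation}\label{eq:basic}
\eps_n'(\delta)\ge\eta_n\sqrt{\ell/\ln n},\qquad r_0\ge\frac{\eta_n}{\sqrt{\ln n}},\qquad e_J\asymp r_J\asymp\eta_n,\qquad J\le C\ln\ln n.
\end{equation}
The constants here do not depend on $A$. The number of grid decisions is $n^{(\beta+p-1)/(2\beta+m)+o(1)}$, which is at most $n$ for large $n$. Put $a=1/(2(2\beta+m))$.

\begin{lemma}\label{lem:anchor}
If $C_1$ is large enough, then for large $n$ there is an event $\mathcal G$ of probability at least $1-n^{-2}$, determined by $(X_i,Z_i)_{i\le n}$ and the first-half outcomes, on which the following hold.
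\begin{enumerate}
\item At least $n^a$ lines have an anchor.
\item On each anchored line, $|\mu(x,\bar u,v)|\le C_2\eta_n$ and $\mu(x,\cdot,v)$ has a zero. The smallest grid dose $u^\circ$ at or above this zero satisfies $|u^\circ-\bar u|\le r_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the intersection of two events. The first is that every grid decision within $3\rho/4$ of $z^*$ is covered at all the accuracies $\eta_n,e_0,\dots,e_J$. By (\ref{eq:basic}) and Assumption \ref{as:cover}, each relevant subcube has expected count at least $n^{c}$ and at least twice the required count. Chernoff's bound and a union bound show that this event fails with probability $o(n^{-2})$.

The second event is that the first-half prediction has error at most $C_1\eta_n$ at every grid decision covered at accuracy $\eta_n$. For these predictions, the bias is at most $\eta_n$ and $\|w\|^2\le C\eta_n^2/\ln n$. By Hoeffding's inequality, conditionally on the $(X_i,Z_i)$, this event also fails with probability $o(n^{-2})$ if $C_1$ is large.

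Write $z^*=(u^*,v^*)$, and note that $\kappa\le L$. If $\|v-v^*\|\le\kappa\rho/(4L)$, then $|\mu(x,u^*,v)|\le\kappa\rho/4$. Line $v$ therefore has a zero within $\rho/4$ of $u^*$. On $\mathcal G$, the grid dose nearest to that zero is an anchor, since $\zeta\le\eta_n$ and $r_J\to0$. There are at least $c\,h(e_J)^{-(p-1)}\ge n^a$ such lines, because $p\ge2$.

At any anchor, $|\mu|\le(C_1+L)\eta_n+C_1\eta_n=C_2\eta_n$. Coverage implies $[\bar u-r_J,\bar u+r_J]\subset[0,1]$. By monotonicity there is a zero within $C_2\eta_n/\kappa$ of $\bar u$. Hence $|u^\circ-\bar u|\le C_2\eta_n/\kappa+\zeta\le r_J$.
\end{proof}

Fix an anchored line. For a path $\mathbf u$, let $H(\mathbf u)=\sum_ig_i\mu_i$ be its noiseless score. Call level $j\le J$ \emph{bad} if $|u_j-u^\circ|>r_j/4$. Let $\mathcal B_k$ be the set of paths whose largest bad level is $k$. For $\mathbf u\in\mathcal B_k$ we have
\begin{equation}\label{eq:reach}
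|u_{k+1}-u^\circ|\le r_k.
\end{equation}
For $k<J$ this holds because level $k+1$ is not bad, and for $k=J$ it follows from Lemma \ref{lem:anchor}. Since $\sum_{j\le k}r_j\le4r_k/3$ and the zero is within $\zeta$ of $u^\circ$,
\begin{equation}\label{eq:error}
|\mu(x,u_0,v)|\le
\begin{cases}Lr_0,&\text{if no level is bad},\\ 3Lr_k,&\text{if }\mathbf u\in\mathcal B_k.\end{cases}
\end{equation}

\begin{lemma}\label{lem:paths}
On $\mathcal G$, for every anchored line and every $0\le k\le J$,
\[
\sum_{\mathbf u\in\mathcal B_k}\exp(-H(\mathbf u))\le\delta^{4^{k+1}}\sum_{\mathbf u}\exp(-H(\mathbf u)).
\]
\end{lemma}

\begin{proof}
Let $\Phi(u)=I(\mu(x,\cdot,v);u^\circ,u)$. The response is nonnegative at $u^\circ$ and negative at $u^\circ-\zeta$. Assumption \ref{as:mono} gives $\Phi(u^\circ\pm i\zeta)\ge\kappa\zeta^2i(i-1)/2$ for integers $i\ge0$. Thus $\Phi\ge0$, and $\Phi(u)\ge\kappa(u-u^\circ)^2/4$ whenever $|u-u^\circ|\ge2\zeta=r_0/4$.

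By (\ref{eq:weights}) and summation by parts,
\[
H(\mathbf u)=\sum_{j=0}^Jt_j\big(\Phi(u_j)-\Phi(u_{j+1})\big)+\sum_{j=0}^J\xi_j
=t\sum_{j=0}^J\pi_j\Phi(u_j)-t_J\Phi(\bar u)+\sum_{j=0}^J\xi_j,
\]
where the bias term $\xi_j$ depends on the path only through $(u_{j+1},u_j)$. Put $S_j=t\kappa\pi_jr_j^2$. Then
\[
|\xi_j|\le t_jr_je_j\le S_j/512,\qquad S_{j+1}\ge4S_j,\qquad S_0=700\ell.
\]

Given $\mathbf u\in\mathcal B_k$, let $\mathbf u'$ be obtained by replacing each of $u_k,\dots,u_0$ by $u^\circ$. This is a path by (\ref{eq:reach}). The terms with $j>k$ are unchanged, and $\Phi(u_k)\ge\kappa r_k^2/64$. Therefore
\[
H(\mathbf u)-H(\mathbf u')\ge\frac{S_k}{64}-\frac2{512}\sum_{j\le k}S_j\ge\frac{S_k}{64}-\frac{S_k}{192}=\frac{S_k}{96}\ge7\cdot4^k\ell.
\]
The number of paths that map to the same $\mathbf u'$ is at most
\[
\prod_{j\le k}(16\cdot4^j+1)\le17^{k+1}2^{k(k+1)}\le\exp(3\cdot4^k).
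\]
Since $\ell\ge1$, we have $\exp(3\cdot4^k-7\cdot4^k\ell)\le\delta^{4^{k+1}}$. Summing over $\mathbf u'$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:moments}
Suppose $A$ is a large enough constant and $A\eps_n'(\delta)<\eta_n$. Condition on $(X_i,Z_i)_{i\le n}$ and the first-half outcomes, and suppose $\mathcal G$ holds. For large $n$, every path satisfies $W>0$ and
\[
\tfrac12\exp(-H)\le\E W\le\exp(-H)\le n^{a/8},\qquad \E W^2\le4n^{a/8}(\E W)^2.
\]
\end{lemma}

\begin{proof}
In this proof, $C$ does not depend on $A$. We have $r_0=A\eps_n'(\delta)$, so (\ref{eq:basic}) gives
\begin{equation}\label{eq:t}
t\le\frac{C\ln n}{A^2\eta_n^2}.
\end{equation}
Level $j$ of the score is $t_j\zeta$ times a signed sum of at most $r_j/\zeta$ predictions. Each of them is made within $3r_J$ of the zero, so its mean is at most $C\eta_n$ in absolute value. Hence $|H|\le Ct\eta_n^2\le CA^{-2}\ln n$.

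By the triangle inequality and (\ref{eq:weights}),
\[
\|g\|\le\sum_j\frac{Ct_jr_j}{\sqrt{ne_j^\nu}}\le\frac{Ct}{\sqrt n}\,\Sigma,\qquad\text{where }\Sigma=\sum_{j=0}^Jr_j^{1-\nu/2}\pi_j^{-\nu/2}.
\]
There are three cases.
\begin{itemize}
\item If $\nu>2$, then $\pi_j^{-1}\le(1+j)^2$ gives $\Sigma\le Cr_0^{1-\nu/2}$. Since $\eps_n(\delta)^{\nu+2}=\ell^2/(n\ln n)$,
\[
\|g\|^2\le\frac{C\ell^2}{nr_0^{\nu+2}}=CA^{-(\nu+2)}\ln n.
\]
\item If $\nu<2$, then $\pi_j^{-1}\le(1+J-j)^2$ gives $\Sigma\le C\eta_n^{1-\nu/2}$. By (\ref{eq:t}),
\[
\|g\|^2\le\frac{C\ln^2n}{A^4n\eta_n^{\nu+2}}=CA^{-4}\ln n.
\]
\item If $\nu=2$, then $\Sigma\le(J+1)^3\le C(\ln\ln n)^3$. The definition of $\eps_n'$ improves (\ref{eq:t}) by the factor $(\ln\ln n)^3$, so again $\|g\|^2\le CA^{-4}\ln n$.
\end{itemize}
Choose $A$ so that $|H|$ and $\|g\|^2$ are both at most $(a/8)\ln n$.

Next, (\ref{eq:weights}), (\ref{eq:basic}) and (\ref{eq:t}) give
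\[
\|g\|_\infty\le\sum_j\frac{Ctr_j}{ne_j^\nu}\le\eta_n(\ln n)^C\le\frac12
\]
for large $n$. Hence $W>0$. If $g_i\ne0$, then $(X_i,Z_i)$ is within $3r_J+\sqrt m\,h(e_J)$ of a zero of $\mu$, so $|\mu_i|\le n^{-c}$. It follows that $\sum_ig_i^2\mu_i^2\le\ln2$ for large $n$.

The second-half outcomes are conditionally independent, so $\E W=\prod_i(1-g_i\mu_i)$. The bounds on $\E W$ follow from $\exp(-y-y^2)\le1-y\le\exp(-y)$ for $|y|\le1/2$. Finally,
\[
\E W^2\le\prod_i(1-2g_i\mu_i+g_i^2)\le\exp(-2H+\|g\|^2)\le4n^{a/8}(\E W)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\kappa'$ with $\kappa<\kappa'<\min\{L,1\}$. Let $\phi:\mathbb R^m\to[0,1]$ be smooth, equal to 1 on $[-1/2,1/2]^m$, and supported in $(-1,1)^m$. For $k\in\mathbb Z^m$, put $\phi_k(s)=\phi(s/h-k)$, and call $h(k+[-1/2,1/2)^m)$ cell $k$. We use only the cells that meet $[0,1]^m$. Define
\[
\mu_\theta(x',u,v)=\kappa'(u-1/2)+\sum_k\theta_k\phi_k(x',u,v),\qquad|\theta_k|\le b:=c_0h^\beta.
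\]
Let $(X,Z)$ be uniform on $[0,1]^m$. Generate outcomes in $\{-1,1\}$ with mean $\mu_\theta$, using a random seed independent of $(X,Z)$. In both constructions below, $h=n^{-1/(2\beta+m)+o(1)}$.

At most $2^m$ bumps are nonzero at any point, so the derivatives of order $i\le\lceil\beta\rceil$ of their sum are bounded by $Cc_0h^{\beta-i}$. The sum is therefore $Cc_0$-Lipschitz, and its derivatives of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $Cc_0$. For small $c_0$, Assumptions \ref{as:smooth} and \ref{as:mono} follow. For large $n$, we also have $|\mu_\theta|\le3/4$, and the central line has a zero within $o(1)$ of $u=1/2$. All these distributions thus belong to $\mathcal P$.

There are at most $n$ cells. Let $\mathcal D$ be the event that the support of each bump contains at most $N=2n(2h)^m$ sample points. By Chernoff's bound, $P(\mathcal D)\to1$. Up to a constant, the log-likelihood is $\Lambda(\theta)=\sum_i\ln(1+Y_i\mu_\theta(X_i,Z_i))$. On $\mathcal D$,
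\begin{equation}\label{eq:curv}
-16N\le\partial_k^2\Lambda\le0.
\end{equation}

We draw $\theta$ from a product prior. It suffices to bound the failure probability averaged over this prior. We regard the randomization of the rule as part of the data. Let $\hat k$ be the cell containing $(x,\hat z)$. On $\{\hat k=k\}$, given the data and the other coefficients $\theta_{-k}$, the response $\mu_\theta(x,\hat z)$ equals $\theta_k$ plus a known number.

\emph{First prior.} Let the $\theta_k$ be uniform on $[-b,b]$, and say that the rule fails if $|\mu_\theta(x,\hat z)|\ge b/8$. Let $\mathcal K$ be a set of at most $M$ cells, determined by $(X_i,Z_i)_{i\le n}$, such that failure is certain when $\hat k\notin\mathcal K$. We require $\ell\le\ln8M\le C\ln n$. For the present theorem, take all the cells and $M=n$. Choose $h$ so that
\[
b^2N=2^{-10}\ell^2/\ln8M.
\]

Given $\theta$ and the $(X_i,Z_i)$, the score
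\[
\partial_k\Lambda(\theta)=\sum_i\frac{Y_i\,\phi_k(X_i,Z_i)}{1+Y_i\mu_\theta(X_i,Z_i)}
\]
is a sum of independent centered terms bounded by 4. On $\mathcal D$, at most $N$ of them are nonzero. By Hoeffding's inequality, with probability at least $3/4-o(1)$, the event $\mathcal D$ holds and $|\partial_k\Lambda(\theta)|\le\sqrt{32N\ln8M}$ for all $k\in\mathcal K$. In that case (\ref{eq:curv}) shows that, as $\theta_k$ ranges over $[-b,b]$, the log-likelihood varies by at most
\[
2b\big(\sqrt{32N\ln8M}+32bN\big)\le\ell.
\]

Let $\mathcal F_k$ be the event that this variation is at most $\ell$. It is determined by the data and $\theta_{-k}$. On $\mathcal F_k$, the conditional density of $\theta_k$ varies by at most a factor $1/\delta$. Success confines $\theta_k$ to an interval of length $b/4$. On $\mathcal F_k\cap\{\hat k=k\}$, the conditional odds of failure are therefore at least $7\delta$, and the conditional probability of failure is at least $7\delta/(1+7\delta)\ge2\delta$. Summing over $k$ gives
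\[
P(\text{failure})\ge2\delta\,(3/4-o(1))>\delta.
\]
Failure means regret at least $b^2/64$, where
\begin{equation}\label{eq:first}
b^2\asymp\Big(\frac{\ell^2}{n\ln8M}\Big)^{2/(\nu+2)}.
\end{equation}
With $M=n$, this proves the theorem for $\nu\ge2$.

\emph{Second prior.} Take $h=\eta_n^{1/\beta}$, so that $b=c_0\eta_n$, and put $\tau=b/(4\sqrt{\ln n})$. Let each $\theta_k$ have the $\mathcal N(0,\tau^2)$ law conditioned on $[-b,b]$. With probability $1-o(1)$, all $|\theta_k|$ are at most $b/2$.

Let $f$ be the density of $\theta_k$ given the data and $\theta_{-k}$. Since $N\tau^2\le C$, inequality (\ref{eq:curv}) gives $(\ln f)''\ge-C_3/\tau^2$ on $\mathcal D$, for a constant $C_3\ge1$. Put $\Delta=\tau\sqrt{2\ell/C_3}$, which is less than $b/2$. For $|y|\le b/2$,
\[
f(y+\Delta)+f(y-\Delta)\ge2\sqrt{f(y+\Delta)f(y-\Delta)}\ge2\exp\Big(-\frac{C_3\Delta^2}{2\tau^2}\Big)f(y)=2\delta f(y).
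\]

Now say that the rule fails if $|\mu_\theta(x,\hat z)|\ge\Delta/2$. On $\{\hat k=k\}$, success confines $\theta_k$ to an open interval of length $\Delta$. This interval and its translates by $\pm\Delta$ are pairwise disjoint. Integrate the last display over the part of the interval in $[-b/2,b/2]$, and sum over $k$. This gives
\[
P(\text{failure})\ge2\delta\,P\big(\text{success},\ \mathcal D,\ \max_k|\theta_k|\le b/2\big).
\]
If $P(\text{failure})\le\delta\le1/4$, the right side is at least $2\delta(3/4-o(1))>\delta$, a contradiction. Since $\Delta^2\asymp\eta_n^2\ell/\ln n$, this proves the theorem for $\nu<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $A$ as in Lemma \ref{lem:moments}, and large enough that $A^{-2}\le a/4$. If $A\eps_n'(\delta)\ge\eta_n$, the rule returns an anchor. On $\mathcal G$ its regret is at most $C_2^2\eta_n^2\le C\eps_n'(\delta)^2$, which suffices.

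Suppose that $A\eps_n'(\delta)<\eta_n$. By (\ref{eq:basic}), $\ell<A^{-2}\ln n$, so $\delta>n^{-a/4}$. Condition as in Lemma \ref{lem:moments}. For each anchored line, let $T_v=\sum_{\mathbf u}W(v,\mathbf u)$, and put $T=\sum_vT_v$. Different lines use disjoint cubes, so the $T_v$ are independent.

The constant path has $W=1$, and each line has $n^{o(1)}$ paths. Lemma \ref{lem:moments} and the triangle inequality in $L_2$ therefore give
\[
1\le\E T_v\le n^{a/4},\qquad \E T_v^2\le4n^{a/8}(\E T_v)^2\le4n^{3a/8}\,\E T_v.
\]
By Lemma \ref{lem:anchor}, $\E T\ge n^a$. Chebyshev's inequality yields
\begin{equation}\label{eq:cheb}
P\big(T<\tfrac12\E T\big)\le\frac{16n^{3a/8}}{\E T}\le n^{-a/2}.
\end{equation}

Let $T^{(k)}$ be the total weight, over all lines, of the paths in $\mathcal B_k$. Lemmas \ref{lem:paths} and \ref{lem:moments} give $\E T^{(k)}\le2\delta^{4^{k+1}}\E T$. Step 3 selects such a path with probability $T^{(k)}/T$. Hence
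\begin{equation}\label{eq:bad}
P\big(\text{the selected path is in }\mathcal B_k,\ T\ge\tfrac12\E T\big)\le\frac{2\,\E T^{(k)}}{\E T}\le4\delta^{4^{k+1}}.
\end{equation}

Remove the conditioning and combine (\ref{eq:error}), (\ref{eq:cheb}) and (\ref{eq:bad}). For large $n$,
\[
P\big(R(\hat z)>L^2r_0^2\big)\le n^{-2}+n^{-a/2}+4\sum_{k\ge0}\delta^{4^{k+1}}\le\delta.
\]
Since $r_0=A\eps_n'(\delta)$, this is the first claim.

For $\delta=1/4$ and large $n$, we have $A\eps_n'(\delta)<\eta_n$. The same three inequalities give
\[
\E R(\hat z)\le L^2r_0^2+36L^2r_0^2\sum_{k\ge0}16^k4^{-4^{k+1}}+9L^2r_J^2n^{-a/2}+n^{-2}\le Cr_0^2,
\]
where we used $r_J^2\le Cr_0^2\ln n$ and $R\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
By Theorems \ref{thm:lower} and \ref{thm:upper}, the minimax expected regret lies between $c\,\eps_n(1/4)^2$ and $C\,\eps_n'(1/4)^2$. Substitute $\nu=m/\beta$ in (\ref{eq:rate}).
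\end{proof}

\begin{proof}[Proof of Example \ref{ex:toy}]
Let $W_j(u)$ be the stated weight, $T_j=\int_{-2}^2W_j(u)\,du$ and $T=\sum_jT_j$. Then
\[
\E W_j(u)=\exp\big(t\theta_j^2/2-t(u-\theta_j)^2/2\big),\qquad \frac{\E W_j(u)^2}{(\E W_j(u))^2}=\exp(t^2u^2)\le K^{1/4}.
\]
Each $\E T_j$ lies between $4\exp(-4t)$ and $4\exp(t/2)$. By Chebyshev's inequality, for large $K$,
\[
P\big(T<\tfrac12\E T\big)\le4K^{-3/4}\exp(9t/2)\le K^{-1/2}.
\]
A normal law with variance $1/t$, restricted to an interval that contains its center, has second moment at most $1/t$ about that center. Hence $\sum_j\int(u-\theta_j)^2\,\E W_j(u)\,du\le\E T/t$. The expected regret is therefore at most $2/t+9K^{-1/2}$, which is at most $9/\sqrt{\ln K}$ for large $K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:list}]
Use the first prior in the proof of Theorem \ref{thm:lower}, with $\delta=1/4$. The bumps add up to at most $2^mb$ in absolute value, so the rule fails unless $|u-1/2|\le(2^m+1)b/\kappa'\le Ch$. On each listed line, this range meets a bounded number of cells. We may therefore take $M\le CK$, and (\ref{eq:first}) gives the result.
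\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:needle}]
Keep the uniform design, binary outcomes, bump $\phi$ and height $b=c_0h^\beta$ from the proof of Theorem \ref{thm:lower}. Take $h=c_1\eta_n^{1/\beta}$. For large $n$, there are $M\ge n^a$ points $z_k\in[1/4,3/4]^p$ that are $3h$ apart in the maximum norm. Let
\[
\mu^{(k)}(s)=b-b\,\phi\big((s-(x,z_k))/h\big).
\]
Each $\mu^{(k)}$ satisfies Assumptions \ref{as:ign}, \ref{as:smooth} and \ref{as:cover}, with $z^*=z_k$. The bumps have disjoint supports, so a decision with regret less than $b^2$ identifies $k$.

The Kullback--Leibler divergence of the sample under $\mu^{(k)}$ from the sample under the constant response $b$ is at most $Cnb^2h^m$. For small $c_1$, this is at most $(a/4)\ln n$. By Fano's inequality, any procedure misidentifies a uniformly chosen $k$ with probability at least $1-((a/4)\ln n+\ln2)/\ln M\ge1/2$. Since $b^2\asymp\eta_n^2$, the result follows.
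\end{proof}

\end{document}
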